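# Mixing Contexts: Any Representation with One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In Zhai's contexture theory, pretraining extracts the top eigenspace of an operator determined by a context, such as an augmentation or a mask. Contexts can be mixed by convolution, which applies them in sequence, and by convex combination, which picks one at random. We determine which representations these two operations can produce from a fixed list of contexts.

If the input space is finite and the list is irreducible, then every $d$-dimensional space of features visible to the list lies in a top eigenspace of dimension at most $d+1$ of some mixture. A generic pair of contexts is irreducible. So are the single-token masks, for almost every distribution on three or more tokens. When contexts are inverted by Bayes' rule, the extra dimension is needed exactly when they preserve a nontrivial cone.

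We then find the price of this universality. For $r$ contexts that contract an $n$-dimensional feature space by a factor $\rho<1$, the largest eigengap with which a typical target can be reached is $(nd)^{-1/2-\log(1/\rho)/\log r+o(1)}$. No list does better, and noisy random permutations attain this value.

# 1 Introduction to the Reach of Mixing

The contexture theory [18] describes a pretrained encoder through the association between the input $X$ and a context variable $A$. An optimally trained encoder spans the top singular functions of this association, so a different representation requires a different context. Since new contexts are expensive, Chapter 4 of [18] builds them from existing ones, and shows that convolution and convex combination give contexts an algebraic structure.

That chapter uses mixing to adjust the strength of association, which is a property of the singular values. It ends by cautioning that mixing should not be expected to replace new contexts. However, the learned representation consists of the singular functions, and mixing moves these too. This leads to the following question:

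> *Starting from a fixed list of contexts, which representations can be obtained by mixing alone, and at what price?*

## 1.1 Central Theme: Universality and Its Price

We show that **mixing can produce any representation, but for most targets only with a very small eigengap.**

**Takeaways.**

- An irreducible list can simulate any context on the features it sees, up to scaling and one additional feature. This feature does not depend on the target (Theorem 2.2).
- Under Bayes inverses, a single convex cone describes the reachable representations. It is either the whole space, or its members are pairwise non-negatively correlated (Theorem 2.5).
- Both cases occur for masking. Ferromagnetic data need the extra dimension, while three tokens whose covariances have a negative product make it unnecessary (Theorem 2.6).
- The eigengap available for a typical target has a sharp exponent, determined by the number of contexts and their contraction factor (Theorem 3.2).

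The rest of this section gives the definitions and prior work. Section 2 proves universality, and Section 3 studies its price. The longer proofs are in the appendices.

## 1.2 Mixtures: Definition and Examples

All spaces are real. We write $uv^*$ for the operator $f\mapsto\langle v,f\rangle u$, and $\Pi_V$ for the orthogonal projection onto $V$. Let $P_X$ be the data distribution on $\mathcal X$, and let $L_0^2$ be the centered functions in $L^2(P_X)$.

A **context** is a joint distribution of $(X,A)$ with $X\sim P_X$. Its expectation operator is $Tg(x)=\mathbb E[g(A)\mid x]$. Its **dual operator** is $K=TT^*$ on $L^2_0$, with eigenvalues $s_1^2\ge s_2^2\ge\cdots$, padded with zeros. If $s_k>s_{k+1}$, we call the top-$k$ eigenspace a **contexture**, and we call $s_k^2-s_{k+1}^2$ its **gap**.

To compose contexts, one maps $A$ back to an input $X'$ by a **heuristic inverse**. We assume that $X'\sim P_X$. The **walk operator** is $Mf(x)=\mathbb E[f(X')\mid X=x]$. The **Bayes inverse** draws $X'$ from the posterior of $X$ given $A$, and in this case $M=K$.

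**Definition 1.1.** Fix base contexts with operators $(M_1,K_1),\dots,(M_r,K_r)$. A **mixture** is a context obtained from them by finitely many applications of the following operations.

- **Convolution** walks one step with a context $(M,K)$, and then applies a context $(M',K')$. The result has operators $(MM',\,MK'M^*)$.
- **Convex combination** draws one of several contexts with fixed probabilities, and reveals which one was drawn. It averages the walk operators, and it averages the dual operators.

These are the formulas of [18, §§4.1–4.2], with an adjoint because a walk need not be reversible.

The **visible space** $H$ is the closed span of the ranges of $K_1,\dots,K_r$. We assume $H\neq\{0\}$. It contains the range of each $M_j$, since $M_j$ factors through the expectation operator. Hence every contexture of every mixture lies in $H$, and we regard all operators as acting on $H$. The average $\bar K=\frac1r\sum_jK_j$ is injective on $H$.

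A **word** is a product $M_{j_1}\cdots M_{j_\ell}$, and the empty word is $I$. Let $\mathcal S$ be the set of non-negative linear combinations of nonempty words. It is a convex cone closed under multiplication.

**Lemma 1.2.**

1. *The dual operator of a mixture is a convex combination of operators $WK_jW'^*$, where $W,W'$ are possibly empty words.*
2. *If $N_1,\dots,N_k\in\mathcal S$ are not all zero, then $\sum_iN_i\bar KN_i^*$ is a positive multiple of the dual operator of a mixture.*

**Proof.** The walk operators of mixtures are exactly the convex combinations of nonempty words. Part 1 follows by induction. For part 2, normalize each nonzero $N_i$ to such a walk, and follow it by the uniform combination of the base contexts. Then take a suitable convex combination over $i$. ∎

**Definition 1.3.** The base contexts are **irreducible** if the linear span of $\mathcal S$ is dense among the bounded operators on $H$, in the weak operator topology.

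In finite dimension, this says that the words span all operators. Under Bayes inverses, the double commutant theorem gives an equivalent condition: only scalars commute with all the $K_j$.

**Example 1.4 (Two contexts).** Use Bayes inverses. Suppose $K_1$ has an eigenbasis $(\mu_i)$ of $H$ with distinct eigenvalues, and $\langle\mu_1,K_2\mu_i\rangle\ne0$ for all $i$. An operator commuting with $K_1$ is diagonal, and commuting with $K_2$ makes it scalar. So the pair is irreducible.

On a finite $\mathcal X$, almost every pair of channels $\mathcal X\to\mathcal X$ is therefore irreducible, with $H=L_0^2$. Indeed, the words span when some minor, rational in the channel entries, is nonzero, so one example suffices. The channels $P_X(a)(1+\epsilon b(x,a))$, with $b$ centered in both variables, realize a multiple of any p.s.d. dual operator and supply one.

**Example 1.5 (Symmetry).** Some assumption like irreducibility is needed. Under Bayes inverses, an operator commuting with all the $K_j$ preserves every contexture of every mixture. In particular, mixing commuting contexts can only reorder their joint eigenspaces.

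## 1.3 Prior Work

The spectral description of self-supervised learning was developed in [10] and extended to general contexts in [18]. Random compositions of fixed augmentations are the search space of AutoAugment [5], and were modeled as Markov chains in [6].

The closest expressivity result is due to Feigin, Fleissner and Ghoshdastidar [7]. They show that any representation of the data is recovered by suitable augmentations, which they construct from the target. Here the augmentations are fixed before the target is known, and only the order and the probabilities with which they are applied can be chosen.

Common invariant cones were studied by Protasov [14]. Mejstrik and Protasov [12] show that an irreducible matrix family with a proper invariant cone has a minimal one, and that an obtuse angle certifies that no such cone exists. Our cone and our sign test are versions of theirs, and the necessary condition in Theorem 2.5 is the Perron–Frobenius argument. What we add is the exact realization of prescribed eigenspaces of every dimension. The minimal-rank argument in Lemma 2.1 is standard for matrix semigroups [15].

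The upper bound in Section 3 uses Maurey's sampling method [13], and its exponent is the familiar one for the entropy of convex hulls [1, 4]. The matching construction uses the strong convergence theorem of Bordenave and Collins [3] and a matrix chaos inequality [2]. To our knowledge, neither the universality of mixing nor its gap threshold has been studied before.

# 2 Universality: One Extra Dimension Suffices

Irreducibility expresses any operator as a signed combination of words, whereas mixing allows only non-negative weights. This section shows that the missing signs cost only a rank-one term.

## 2.1 Simulating an Arbitrary Context

Let $\overline{\mathcal S}$ be the norm closure of $\mathcal S$.

**Lemma 2.1 (Proof in Appendix A.1).** *Let the base contexts be irreducible. Suppose that $\mathcal X$ is finite, or that the inverses are Bayes and the $K_j$ are compact. Then $\overline{\mathcal S}$ contains a rank-one operator $u\xi^*$.*

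Define the closed convex cones $\mathcal C=\overline{\mathcal Su}$ and $\mathcal C'=\overline{\mathcal S^*\xi}$. By irreducibility each has dense linear span, so in finite dimension each has nonempty interior. Since $N(u\xi^*)N'=(Nu)(N'^*\xi)^*$, we have

$$xy^*\in\overline{\mathcal S}\qquad\text{for all }x\in\mathcal C,\ y\in\mathcal C'.\tag{1}$$

**Theorem 2.2.** *Let $\mathcal X$ be finite and the base contexts irreducible. Fix $\phi\in\operatorname{int}\mathcal C$. For every nonzero p.s.d. operator $K^\star$ on $H$, some mixture has dual operator exactly*

$$a\,\phi\phi^*+b\,K^\star,\qquad a,b>0.$$

*In particular, $V+\mathbb R\phi$ is a contexture of a mixture for every nonzero subspace $V\subseteq H$.*

**Proof.** Fix a nonzero $\psi\in\operatorname{int}\mathcal C'$. Choose $t>0$ so that the closed balls of radius $t$ around $\phi$ and $\psi$ lie in $\mathcal C$ and $\mathcal C'$. For unit vectors $x,y$, (1) gives

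$$\phi\psi^*+t^2xy^*=\tfrac12(\phi+tx)(\psi+ty)^*+\tfrac12(\phi-tx)(\psi-ty)^*\in\overline{\mathcal S}.$$

The convex hull of the operators $xy^*$ is the unit ball of the trace norm. Thus $\phi\psi^*$ is an interior point of $\overline{\mathcal S}$. In finite dimension a convex set and its closure have the same interior, so $\phi\psi^*\in\operatorname{int}\mathcal S$.

Let $B=(K^\star)^{1/2}\bar K^{-1/2}$. For small $\epsilon>0$, both $N_\pm=\phi\psi^*\pm\epsilon B$ belong to $\mathcal S$. The cross terms cancel in

$$\tfrac12\left(N_+\bar KN_+^*+N_-\bar KN_-^*\right)=\langle\psi,\bar K\psi\rangle\,\phi\phi^*+\epsilon^2K^\star .$$

Lemma 1.2 now gives the mixture. If $K^\star=\Pi_V$, the range of this operator is $V+\mathbb R\phi$, which is therefore a contexture. ∎

**Remark 2.3.** In [18], the squared compatibility of a centered unit task $f$ with a context is $\langle f,Kf\rangle$. Since $MK'M^*\preceq MM^*\preceq K$, no mixture is more compatible with $f$ than the best base context. Nevertheless, any $f\in H$ is fitted exactly by a linear probe on a contexture of dimension at most two. So compatibility does not measure what mixing can do for a particular task.

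On infinite input spaces, universality holds approximately.

**Theorem 2.4 (Proof in Appendix A.2).** *Let the base contexts be irreducible, with Bayes inverses and compact dual operators. Let $V\subseteq H$ have dimension $d\ge1$, and let $\epsilon>0$. Then some mixture has a contexture $E$ with $\dim E\le d+1$ and $\|f-\Pi_Ef\|\le\epsilon\|f\|$ for all $f\in V$.*

## 2.2 Necessity of the Extra Dimension

Call a cone **invariant** if every $M_j$ maps it into itself.

**Theorem 2.5.** *Let $\mathcal X$ be finite and $\dim H\ge2$. Let the base contexts be irreducible, with Bayes inverses.*

1. *Every nonzero subspace that meets $\operatorname{int}\mathcal C$ is a contexture of a mixture. Conversely, every contexture of a mixture contains a nonzero element of $\mathcal C$.*
2. *Either $\mathcal C=H$, or $\langle f,g\rangle\ge0$ for all $f,g\in\mathcal C$.*
3. *The following are equivalent:*
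   - *(a) Every nonzero subspace of $H$ is a contexture of a mixture.*
   - *(b) The only invariant closed convex cones are $\{0\}$ and $H$.*
   - *(c) Three mixtures have one-dimensional contextures spanned by $f,g,h$ with $\langle f,g\rangle\langle g,h\rangle\langle h,f\rangle<0$.*

**Proof.** *Part 1.* For the first claim, apply Theorem 2.2 with $\phi$ in the subspace. For the converse, let $K\neq0$ be the dual operator of a mixture. Since $K_j=M_j=M_j^*$, Lemma 1.2 gives $K\in\mathcal S$. The powers of $K/s_1^2$ converge to the projection onto its top eigenspace, so this projection preserves $\mathcal C$. It does not vanish on $\mathcal C$, because $\mathcal C$ spans $H$.

*Part 2.* The set $\overline{\mathcal S}$ is closed under products and adjoints, so (1) gives $gg^*\in\overline{\mathcal S}$ for $g\in\mathcal C$. Suppose $f,g\in\mathcal C$ and $\langle f,g\rangle<0$. Then $gg^*f\in\mathcal C$ is a negative multiple of $g$. Thus $\mathcal C$ contains both $g$ and $-g$, and hence $\mathcal Sg-\mathcal Sg=H$.

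*Part 3.* We show that each condition is equivalent to $\mathcal C=H$. By part 1, $\mathcal C=H$ implies (a). Three coplanar vectors at angles of $120^\circ$ show that (a) implies (c). Under (c), part 1 lets us change signs so that $f,g,h\in\mathcal C$. This preserves the product, so part 2 gives $\mathcal C=H$.

Since $\mathcal C$ is nonzero and invariant, (b) implies $\mathcal C=H$. Conversely, a nonzero invariant closed convex cone $\mathcal D$ spans $H$, so it contains some $x$ with $\langle\xi,x\rangle\ne0$. Applying $u\xi^*$ shows that it contains $u$ or $-u$, and hence $\mathcal C$ or $-\mathcal C$. If $\mathcal C=H$, then $\mathcal D=H$. ∎

When $\mathcal C=H$, we may take $\phi=0$ in Theorem 2.2. The standardization of [18, §4.1], which divides a kernel by its top eigenvalue, then removes the factor $b$. So every standardized kernel on $H$ is obtained exactly.

When $\mathcal C\ne H$, concatenating encoders does not remove the obstruction, since a sum of contextures still contains a nonzero element of $\mathcal C$.

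## 2.3 Application to Masking

Let $\mathcal X$ consist of strings of $m\ge3$ tokens from an alphabet of size $q\ge2$. Context $a$ masks token $a$, and its Bayes inverse refills that token. Then $M_a=K_a$ is the orthogonal projection onto $H_a$, the centered functions that ignore token $a$. The visible space is $H=H_1+\cdots+H_m$.

Fix positions $a\ne b$, and condition on the values $y$ of the other tokens. The pair $(X_b,X_a)$ is then itself a context, with $q-1$ nontrivial singular values. Call $P_X$ **nondegenerate** if it has full support and, for each pair $a\ne b$, these $(q-1)q^{m-2}$ numbers are distinct.

**Theorem 2.6 (Proof in Appendix A.3).** *Lebesgue-almost every $P_X$ is nondegenerate. For a nondegenerate $P_X$, the single-token masks are irreducible, so Theorem 2.2 applies. If the tokens are binary, then also:*

1. *If $\operatorname{Cov}(X_a,X_b)\operatorname{Cov}(X_b,X_c)\operatorname{Cov}(X_c,X_a)<0$ for some $a,b,c$, every nonzero subspace of $H$ is a contexture of a mixture.*
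2. *If $P_X(x\vee x')P_X(x\wedge x')\ge P_X(x)P_X(x')$ for all $x,x'$, every contexture of every mixture contains a nonzero increasing function.*

Both cases have positive measure. The first holds near an Ising model whose only couplings form a symmetric antiferromagnetic triangle. The second holds near an Ising model with all couplings positive. There the centered version of $x_1-x_2$ lies in a two-dimensional contexture, but never spans a one-dimensional one. In this case, part 2 of Theorem 2.5 is an instance of the FKG inequality [8].

# 3 The Price of Universality: A Sharp Threshold for the Gap

Section 2 gives no lower bound on the gap. The gap matters because it controls how accurately the dual operator must be estimated before its top eigenspace can be identified. This section determines how large it can be for a typical target.

**Definition 3.1.** Let $n=\dim H<\infty$. A $d$-dimensional subspace $V$ is **reachable with gap $\gamma$** if some mixture has a contexture $E$ with gap at least $\gamma$ such that

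$$\dim E\le n/4,\qquad \operatorname{tr}(\Pi_E\Pi_V)\ge 3d/4.$$

The requirement is weak. The encoder may use far more than $d$ dimensions, and it needs to explain only three quarters of the variance of the target.

The optimal lists turn out to be very simple. Let $P_X$ be uniform on $n+1$ points, and let $\pi$ be a permutation. The **noisy permutation** context sets $A=\pi(X)$ with probability $\rho$, and otherwise draws $A$ uniformly. Its heuristic inverse is $X'=A$. With $Uf=f\circ\pi$, it has $M=\rho U$ and $K=\rho^2I$, so on its own it prefers no feature to any other.

**Theorem 3.2 (Proof in Appendices B.2 and B.3).** *Fix $r\ge2$, $0<\rho<1$ and $\eta>0$, and put*

$$\theta=\frac{\log(1/\rho)}{\log r}.$$

*Let $V$ be a uniformly random $d$-dimensional subspace of $H$. The following hold as $n\to\infty$, uniformly over $1\le d\le n/4$.*

1. *Take any $r$ base contexts with $\|M_j\|\le\rho$. The probability that $V$ is reachable with gap $(nd)^{-1/2-\theta+\eta}$ is at most $e^{-cnd}$, where $c>0$ is absolute.*
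2. *Take $r$ noisy permutations, drawn uniformly and independently of each other and of $V$. With probability tending to one, some mixture has a $d$-dimensional contexture $E$ with gap at least $(nd)^{-1/2-\theta-\eta}$ and $\|\Pi_E-\Pi_V\|\le\eta$.*

The hypothesis of part 1 holds whenever every base context has $s_1\le\rho$. There is no restriction on the size or depth of the mixture.

The exponent can be understood as follows. A target has about $nd$ parameters, and specifying it takes about $nd$ words. Averaging that many words costs a factor $(nd)^{-1/2}$. That many words exist only at length $\log_r(nd)$, where contraction costs a further $(nd)^{-\theta}$.

Part 1 rests on a covering bound that does not involve the dimension. Its parameter $\kappa$ can be any upper bound on the context complexities of the base contexts, in the sense of [18, §5.1].

**Lemma 3.3 (Proof in Appendix B.1).** *Suppose $\|M_j\|\le\rho$ and $\operatorname{tr}K_j\le\kappa^2$ for all $j$, where $\kappa\ge3$. For every integer $s\ge2$, the dual operators of all mixtures are covered by $\exp(Cs\log^2s)$ operator-norm balls with self-adjoint centers and radius*

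$$C\sqrt{\log\kappa}\;s^{-1/2-\theta},$$

*where $C$ depends only on $r$ and $\rho$.*

For part 2, we give each word of a fixed length a weight that increases with its correlation with the target. The difficulty is that the sharp exponent allows only $(nd)^{1+o(1)}$ words. These are strongly dependent, and for small $d$ they are far too few to span the $n^2$-dimensional space of operators. We show that they still approximate a typical target in operator norm.

# 4 Conclusion

The results can be summarized as follows.

1. An irreducible list reaches every representation in its visible space with at most one extra dimension.
2. Under Bayes inverses, the extra dimension is needed exactly when there is a nontrivial invariant cone.
3. For a typical target, the best gap over all lists with parameters $r$ and $\rho$ is $(nd)^{-1/2-\theta+o(1)}$.

Thus the caution about mixing in [18] is not supported by any lack of expressive power, but it is supported by the size of the gap. All our statements concern population operators, and our mixtures are designed with knowledge of the target. Two problems remain open.

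**The gap under Bayes inverses.** The upper bound in Theorem 3.2 covers Bayes inverses, but the matching example uses the identity as its inverse. We do not know the optimal exponent for Bayes inverses, or the optimal gap for masks, where $\rho=1$.

**Structured targets.** Useful representations are not uniformly random subspaces. It would be valuable to identify natural classes of targets that a mixture of masks reaches with a gap inverse-polynomial in the number of tokens.

# A Proofs for Section 2

## A.1 Proof of Lemma 2.1

The cone $\overline{\mathcal S}$ contains a nonzero operator of finite rank. This is clear for finite $\mathcal X$. In the compact case, take the limit of the powers of $\bar K/\|\bar K\|$.

Choose a nonzero $R\in\overline{\mathcal S}$ of minimal rank $k$. Write $R=AB$, with $A:\mathbb R^k\to H$ injective and $B:H\to\mathbb R^k$ surjective. Let $\mathcal G$ be the closure of $B\overline{\mathcal S}A$. This convex cone of $k\times k$ matrices has three properties.

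- It is closed under multiplication, because $(BNA)(BN'A)=B(NRN')A$.
- It spans all $k\times k$ matrices by irreducibility, so it has nonempty interior.
- Its nonzero elements are invertible. Indeed, $A(BNA)B=RNR$, so $AYB\in\overline{\mathcal S}$ for every $Y\in\mathcal G$, and $AYB$ has the same rank as $Y$.

By compactness of the unit sphere of $\mathcal G$, there is $c>0$ with $|\det Y|\ge c\|Y\|^k$ on $\mathcal G$. So $\{Y\in\mathcal G:|\det Y|=1\}$ is a compact semigroup of invertible matrices. Such a semigroup is a group, and it is conjugate to a subgroup of $O(k)$.

Hence $\mathcal G$ lies in a conjugate of $\mathbb R_{\ge0}\,O(k)$, which has dimension $1+k(k-1)/2$. Since $\mathcal G$ has nonempty interior in a space of dimension $k^2$, we get $k=1$. ∎

## A.2 Proof of Theorem 2.4

Since $\mathcal C-\mathcal C$ is dense, an orthonormal basis of $V$ can be approximated arbitrarily well by vectors $f_i=x_i-x_i'$, with $x_i,x_i'\in\mathcal C$. Put $\phi=\sum_i(x_i+x_i')$. Then $\phi\pm f_i\in\mathcal C$. Consider

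$$K_0=\sum_{i=1}^d\sum_\pm(\phi\pm f_i)(\phi\pm f_i)^*=2d\,\phi\phi^*+2\sum_{i=1}^df_if_i^*.$$

Its range contains every $f_i$ and has dimension $k\le d+1$.

Fix a nonzero $y\in\mathcal C'$. For $x\in\mathcal C$, the operator $N=xy^*$ lies in $\overline{\mathcal S}$ and satisfies $N\bar KN^*=\langle y,\bar Ky\rangle xx^*$. By Lemma 1.2, $K_0$ is therefore a norm limit of positive multiples of dual operators of mixtures. These eventually have a gap at $k$, and their top-$k$ projections converge to the projection onto the range of $K_0$. ∎

## A.3 Proof of Theorem 2.6

**Genericity.** Fix $a\ne b$. The squared conditional singular values are the roots of a polynomial whose coefficients are rational in $P_X$. It suffices to find one $P_X$ for which its discriminant is nonzero.

The conditional laws for different $y$ can be chosen freely. Let $e_1,\dots,e_{q-1}$ be centered and orthonormal under the uniform law on the alphabet, and take

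$$P(x_a,x_b\mid y)=q^{-2}\Big(1+\sum_k\sigma_{y,k}\,e_k(x_a)e_k(x_b)\Big),$$

with small distinct $\sigma_{y,k}>0$. The singular values are the $\sigma_{y,k}$, as needed.

**Irreducibility.** Let $Z$ commute with every $M_a$. Then so does $Z^*$, and both preserve every $H_a$.

Fix $a$, and view $H_a$ as the centered functions on the grid of the other $m-1$ tokens. For $b\neq a$, fixing the remaining tokens to $y$ defines a line in this grid. Let $H_{b,y}$ be the centered functions supported on that line. Then

$$H_a=(H_a\cap H_b)\oplus\bigoplus_yH_{b,y}.$$

On $H_a$, the operator $M_aM_b$ is self-adjoint and preserves each summand. It is the identity on the first. On $H_{b,y}$, its eigenvalues are the squared conditional singular values, which are less than one by full support. Nondegeneracy makes these eigenvalues simple.

Call the corresponding eigenfunctions, over all $b$ and $y$, *canonical*. Each canonical $g$ satisfies $Zg=Z^*g=z_gg$ for a scalar $z_g$. Consequently, non-orthogonal canonical functions have the same scalar.

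Let $x$ be a grid point. There are $m-1\ge2$ lines through $x$, and each carries a canonical function that is nonzero at $x$. Two such functions on different lines are not orthogonal, because their supports meet only at $x$. Hence all canonical functions that are nonzero at $x$ share one scalar $z(x)$.

It follows that $Z$ acts on every $H_{b,y}$ as multiplication by the function $z$. Since $Z$ preserves $H_{b,y}$, this multiplication maps centered functions on the line to centered functions. So $z$ is constant on every line, and thus on the grid.

The spaces $H_{b,y}$ span $H_a$, because a function orthogonal to all of them is constant. Therefore $Z$ is scalar on $H_a$. Finally, $H_a\cap H_b\ne\{0\}$ since $m\ge3$, so these scalars agree and $Z$ is scalar on $H$.

**Binary tokens.** A function is fixed by $\frac1{m-1}\sum_{j\ne a}K_j$ exactly when it depends only on token $a$. So this mixture has a one-dimensional contexture spanned by $x_a-\mathbb EX_a$. Claim 1 follows from part 3 of Theorem 2.5.

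Under the condition of claim 2, $p=P(X_a=1\mid x_{-a})$ is increasing in $x_{-a}$. Hence

$$M_af=(1-p)f(0,x_{-a})+pf(1,x_{-a})$$

is increasing whenever $f$ is. The increasing functions in $H$ thus form a nonzero invariant closed convex cone. By the proof of Theorem 2.5, it contains $\mathcal C$ or $-\mathcal C$. Part 1 of that theorem gives the claim. ∎

# B Proofs for Section 3

We use the Davis–Kahan theorem in the following form. If a self-adjoint operator with gap $\gamma$ at $k$ is perturbed by a self-adjoint operator of norm $o(\gamma)$, then its top-$k$ projection changes by $o(1)$.

## B.1 Proof of Lemma 3.3

Call $\frac12(WK_jW'^*+W'K_jW^*)$ an *atom*, and let its length be the total length of $W$ and $W'$. By Lemma 1.2, every dual operator $K$ is a convex combination of atoms. The number of atoms of length less than $t$ is at most $\sum_{i<t}(i+1)r^{i+1}\le2tr^t$.

Put $p=2\log\kappa\geq2$. An atom of length $t$ has operator norm at most $\rho^t$, and Schatten $p$-norm at most $\kappa^{2/p}\rho^t=e\rho^t$.

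Let $\delta=s^{-1/2-\theta}$ and $\ell=\lceil\log_rs\rceil$, so that $\rho^\ell\le s^{-\theta}$. Choose $L\ge\ell$ with $\rho^L\le\delta$ and $L=O(\log s)$. Split $K$ into three parts.

**Length at least $L$.** These atoms contribute norm at most $\delta$, and we discard them.

**Length less than $\ell$.** There are $m_0=O(s\log s)$ such atoms. Round their weights down to multiples of $\delta/m_0$. The error is at most $\delta$, and there are at most $(1+m_0/\delta)^{m_0}=\exp(O(s\log^2s))$ outcomes.

**Intermediate length.** This part equals $\mathbb EY$, where $Y$ is randomly either zero or an atom of length in $[\ell,L)$. The type-2 inequality for Schatten classes [16] states that independent centered operators satisfy

$$\mathbb E\Big\|\sum_iZ_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\mathbb E\|Z_i\|_p^2\Big)^{1/2}.$$

Hence some average of $s$ values of $Y$ is within $O(\sqrt p\,\rho^\ell/\sqrt s)=O(\sqrt p\,\delta)$ of $\mathbb EY$. There are at most $(1+2Lr^L)^s=\exp(O(s\log s))$ such averages.

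Adding the errors and multiplying the counts proves the lemma. ∎

## B.2 Proof of Theorem 3.2, Part 1

Fix a subspace $E'$ of dimension at most $n/4$. Write $V=OV_0$, with $O$ uniform in $SO(n)$. The function

$$F(O)=\|\Pi_{E'}O\Pi_{V_0}\|_F=\sqrt{\operatorname{tr}(\Pi_{E'}\Pi_V)}$$

is 1-Lipschitz in the Frobenius norm, and its mean is at most $\sqrt d/2$. Such functions satisfy $\Pr(F\ge\mathbb EF+t)\le2e^{-c_0nt^2}$ [11, Chapter 5]. Therefore

$$\Pr\big(\operatorname{tr}(\Pi_{E'}\Pi_V)\ge d/2\big)\le2e^{-c_1nd}.\tag{2}$$

Let $\gamma=(nd)^{-1/2-\theta+\eta}$. Apply Lemma 3.3 with $\kappa^2=n$ and $s=\lfloor nd/\log^3n\rfloor$. It gives $e^{o(nd)}$ balls of radius $o(\gamma)$.

If $V$ is reachable with gap $\gamma$, then by Davis–Kahan some center has a top-$k$ eigenspace $E'$ with $k\le n/4$ and $\operatorname{tr}(\Pi_{E'}\Pi_V)\ge d/2$. A union bound in (2), over the centers and over $k$, completes the proof. ∎

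## B.3 Proof of Theorem 3.2, Part 2

Identify $H$ with $\mathbb R^n$. Let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and let $\Omega=n^{-1/2}\sum_ie_i\otimes e_i$. Every $U\otimes U$ with $U$ orthogonal fixes $\Omega$.

We first prove a lemma that turns a bound for $U\otimes U$ into a bound for $U\otimes U^\top$.

**Lemma B.1.** *Let $a,b$ be i.i.d. random orthogonal $n\times n$ matrices with $\|\mathbb E\,a\otimes a-\Omega\Omega^\top\|\le n^{-1/4}$. Then*

$$\|\mathbb E\,(ab)\otimes(ab)^\top\|\le4n^{-1/72}.$$

**Proof.** Put $Y_0=\mathbb E\,a\otimes a$ and $Y=\mathbb E\,a\otimes a^\top$. For independent copies $a_1,\dots,a_8$,

$$\operatorname{tr}(Y^\top Y)^4=\mathbb E\big[\operatorname{tr}(a_1^\top a_2\cdots a_7^\top a_8)\,\operatorname{tr}(a_1a_2^\top\cdots a_7a_8^\top)\big].$$

Each trace on the right has second moment $\operatorname{tr}(Y_0^\top Y_0)^4\le1+n^2\cdot n^{-2}=2$. By Cauchy–Schwarz, $\operatorname{tr}(Y^\top Y)^4\le2$.

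Since $\|Y\|\le1$, for any $\tau>0$ we can therefore write $Y$ as an operator of norm at most $\tau$, plus at most $2\tau^{-8}$ terms $\sigma vw^\top$ with unit vectors $v,w$ and $0\le\sigma\le1$. We substitute this into

$$\mathbb E\,(ab)\otimes(ab)^\top=\mathbb E_b\,(I\otimes b^\top)\,Y\,(b\otimes I).$$

The term $vw^\top$ becomes $\mathbb E\,v_bw_b^\top$, where $v_b=(I\otimes b^\top)v$ and $w_b$ is a unit vector. With $b'$ an independent copy of $b$,

$$\|\mathbb E\,v_bw_b^\top\|\le\|\mathbb E\,v_bv_b^\top\|_F^{1/2}=\big(\mathbb E\langle v_b,v_{b'}\rangle^2\big)^{1/4}.$$

There is a p.s.d. matrix $Q$ of trace one such that $v^\top(I\otimes A)v=\operatorname{tr}(QA)$ for all $A$. Thus

$$\mathbb E\langle v_b,v_{b'}\rangle^2=\operatorname{tr}\big((Q\otimes Q)Y_0Y_0^\top\big)\le\frac{\|Q\|_F^2}{n}+n^{-1/2}\le2n^{-1/2}.$$

The total norm is at most $\tau+2^{5/4}\tau^{-8}n^{-1/8}$. Take $\tau=n^{-1/72}$. ∎

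Now we prove the theorem. Write $M_j=\rho U_j$. For a sequence $w$ of indices, let $U_w$ and $M_w$ be the corresponding products. A matrix is $o(1)$ if its operator norm tends to zero.

**Step 1: Choosing the word length.** For uniform $w\in[r]^\ell$, define

$$\lambda_\ell=\max\big\{\|\mathbb E_wU_w\|,\ \|\mathbb E_wU_w\otimes U_w-\Omega\Omega^\top\|\big\}.$$

This sequence is submultiplicative.

We use [3, Theorem 5]. Let independent uniform permutations act diagonally on pairs, and restrict to the orthogonal complement of the two invariant vectors. Then the norm of any fixed polynomial in them converges in probability to its norm in the regular representation of the free group. This complement consists of two copies of $H$ and the complement of $\Omega$ in $H\otimes H$.

By Haagerup's inequality [9], a combination of reduced words of length $t$ has norm at most $t+1$ times the $\ell^2$ norm of its coefficients. So for fixed $t$, with probability tending to one, $\lambda_t\le(t+2)r^{-t/2}$.

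Fix a small $\epsilon\in(0,1/4)$, and choose $t$ with $t+2\le r^{\epsilon t}$. Condition on permutations satisfying the bound on $\lambda_t$. Let $\ell$ be the least multiple of $2t$ with $r^{-(1/2-\epsilon)\ell}\le(nd)^{-1/2-\epsilon}$. Then

$$\lambda_\ell\le(nd)^{-1/2-\epsilon},\qquad\lambda_{\ell/2}\le n^{-1/4},\qquad r^\ell\le r^{2t}(nd)^{\frac{1+2\epsilon}{1-2\epsilon}}.\tag{3}$$

Write

$$\Delta=\mathbb E_wU_w\otimes U_w-\Omega\Omega^\top=\sum_{i,j}\Delta_{ij}\otimes e_ie_j^\top,\qquad \Delta^\Gamma=\sum_{i,j}\Delta_{ji}\otimes e_ie_j^\top.$$

Then $\Delta^\Gamma=\mathbb E_wU_w\otimes U_w^\top-J/n$, where $J$ swaps the tensor factors. Lemma B.1, applied to the two halves of $w$, gives

$$\|\Delta^\Gamma\|\le5n^{-1/72}.\tag{4}$$

**Step 2: Approximating the target.** Realize $V$ as the column span of a standard Gaussian $n\times d$ matrix $G$, and put $B=GG^\top-dI$. The singular values of $G$ lie within $\sqrt d+z$ of $\sqrt n$ with probability at least $1-2e^{-cz^2}$ [17, §7.3]. Since $d\le n/4$, with probability tending to one,

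$$\text{the eigenvalues of }GG^\top/n\text{ on }V\text{ lie in }[1/5,\,3].\tag{5}$$

By the definition of $\Delta$,

$$\mathbb E_w\langle U_w,B\rangle U_w=B/n+R,\qquad R=\sum_{i,j}B_{ij}\Delta_{ij}.\tag{6}$$

We claim that $R=o(1)$ in probability. Let $g$ list the entries of $G$, and put $A_{(i,k),(j,k')}=\delta_{kk'}\Delta_{ij}$. Then $R=\sum_{\alpha,\alpha'}(g_\alpha g_{\alpha'}-\delta_{\alpha\alpha'})A_{\alpha\alpha'}$.

Let $g'$ be an independent copy of $g$. By Jensen's inequality, replacing $\delta_{\alpha\alpha'}$ by $g'_\alpha g'_{\alpha'}$ does not decrease the expected norm. Substituting $g,g'=(h\pm h')/\sqrt2$, with independent standard Gaussian $h,h'$, gives

$$\mathbb E\|R\|\le2\,\mathbb E\Big\|\sum_{\alpha,\alpha'}h_\alpha h'_{\alpha'}A_{\alpha\alpha'}\Big\|.$$

The iterated noncommutative Khintchine inequality [2, Theorem 2.4] bounds the right side by $C\log(n+nd)$ times the largest of

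$$\Big\|\sum A_{\alpha\alpha'}A_{\alpha\alpha'}^\top\Big\|^{1/2},\quad\Big\|\sum A_{\alpha\alpha'}^\top A_{\alpha\alpha'}\Big\|^{1/2},\quad\big\|[A_{\alpha\alpha'}]_{\alpha,\alpha'}\big\|,\quad\big\|[A_{\alpha'\alpha}]_{\alpha,\alpha'}\big\|.$$

The first sum is $d$ times the sum of the $n$ diagonal blocks of $\Delta\Delta^\top$. So the first quantity is at most $\sqrt{nd}\,\|\Delta\|$, and likewise the second. The last two equal $\|\Delta\|$ and $\|\Delta^\Gamma\|$. By (3) and (4),

$$\mathbb E\|R\|\le C\log n\,\big((nd)^{-\epsilon}+n^{-1/72}\big)\to0,$$

which proves the claim.

**Step 3: Making the weights non-negative.** The variable $\langle U_w,B\rangle$ is a centered Gaussian quadratic form. Its matrix $I_d\otimes U_w$ has norm one and squared Frobenius norm $nd$. The Hanson–Wright inequality [17, Theorem 6.2.1] gives

$$\Pr\big(|\langle U_w,B\rangle|>z\big)\le2\exp\big(-c\min\{z^2/(nd),\,z\}\big).$$

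Put $\beta=1/(\sqrt{nd}\log n)$. By (3) there are polynomially many words. So with probability tending to one, $\beta|\langle U_w,B\rangle|\le1/2$ for all of them. Thus

$$p_w=\frac{1+\beta\langle U_w,B\rangle}{Zr^\ell}$$

is a probability distribution, with a normalizing constant $Z\in[1/2,3/2]$. Since $\lambda_\ell=o(\beta)$, (6) yields

$$D:=\sum_wp_wM_w=\omega\,\big(B/n+o(1)\big),\qquad\omega=\rho^\ell\beta/Z.$$

**Step 4: The mixture.** The operator $N=\frac12(I+D)M_1$ is a convex combination of nonempty words. Walk with $N$, and then apply context 1. Since $\omega\to0$, this mixture has dual operator

$$NK_1N^\top=\frac{\rho^4}4(I+D)(I+D)^\top=\frac{\rho^4}4\Big(I+2\omega\big(B/n+o(1)\big)\Big).$$

By (5), $B/n$ has top-$d$ eigenspace $V$, with gap at least $1/5$. By Weyl's inequality and Davis–Kahan, the mixture has a $d$-dimensional contexture $E$ with $\|\Pi_E-\Pi_V\|=o(1)$ and gap at least $\rho^4\omega/20$.

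Finally, $\rho^\ell=(r^\ell)^{-\theta}$, so (3) gives

$$\omega\ge\frac{c}{\log n}\,(nd)^{-\frac12-\theta\frac{1+2\epsilon}{1-2\epsilon}},$$

with $c>0$ independent of $n$ and $d$. For $\epsilon$ small enough in terms of $\eta$ and $\theta$, the gap exceeds $(nd)^{-1/2-\theta-\eta}$ for large $n$. ∎
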